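# Optimal nested grid designs for kriging models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much G-efficiency a grid design must lose when it is built one line at a time and the experiment may stop at any stage. For simple and ordinary kriging with two inputs and a separable exponential covariance, the largest efficiency that can be guaranteed at all late stages is exactly $4(2^{1/4}-1)=0.7568\ldots$. An explicit algorithm attains it from any existing grid, and the same constant governs sequential deletion. The constant exceeds the one-dimensional value $\log 2$ of de Bruijn and Erdős, because the axes can take turns. No sequence that keeps returning to equispaced grids attains it. With $d$ inputs we find the exact constant for midpoint insertion, and show that the constant for unrestricted insertion tends to $\sqrt2\log 2=0.9802\ldots$. The results hold in both frequentist and pseudo-Bayesian settings.

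## 1 Introduction

Monitoring networks are often enlarged in stages, and the experimenter seldom knows which stage will be the last. Installed sites stay in place, so successive designs are nested. Optimal designs of successive sizes are not nested. This article determines the resulting loss for grid designs.

We consider kriging with a separable exponential covariance, and judge a design by the supremum of its mean squared prediction error ($SMSPE$). For two inputs, Dasgupta, Mukhopadhyay and Keith (2021) proved that the equispaced grid is G-optimal among grids of a given shape, and that making the gaps more even never hurts. They showed that the best single addition to an axis is the midpoint of a largest gap. They also showed that repeating this step can be worse than adding the points simultaneously. They left sequential deletion aside. Their comparison suggests the following question.

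> If both the axis and the position of each new grid line may be chosen with foresight, what efficiency can be guaranteed at every stage?

Other exact results for this covariance, such as those of Baran, Sikolya and Stehlík (2015) and Dette and Solinus (2026), concern designs of a fixed size. For one input, our question is answered by de Bruijn and Erdős (1949). If $M(n)$ is the longest piece after a unit stick has been broken successively into $n$ pieces, then $\limsup nM(n)\ge1/\log2$, and this is sharp. Using their optimal sequence on every axis, with the numbers of lines in suitable fixed proportions, gives efficiency $\log 2$ in any dimension.

Recent extensions of their theorem treat sums of consecutive gaps (Korsky, 2026), and finite horizons and multiple breaks (Brethouwer et al., 2026). Nested designs without a grid structure have been studied under distance criteria by Chen, Li and Li (2017), Nogales Gómez, Pronzato and Rendas (2021), and Pronzato and Zhigljavsky (2021). We know of no earlier treatment of the question above for two or more inputs.

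The contributions are: i) the exact answer for two inputs, for addition and for deletion, with an optimal algorithm; ii) the exact answer for midpoint insertion with any number of inputs; and iii) the limit of the unrestricted answer as the number of inputs grows.

Several ingredients are borrowed. Lemma 3.2 is the inequality of de Bruijn and Erdős. Our points, like theirs, are images of dyadic fractions under a concave map, though the map is different. Lowering a peak by staggering cycles is familiar in inventory theory (Anily, 1991). Appendix C uses the argument behind Lévy's universal chord theorem.

Sections 2 and 3 give the model and the criterion. Section 4 contains the algorithm and the results for two inputs, and Section 5 treats more inputs. Section 6 gives numerical values and Section 7 concludes. Proofs are in the appendices.

## 2 Model and preliminaries

Let $Z$ be a random function on $[0,1]^d$ with constant mean and covariance
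$$\operatorname{Cov}(Z(x),Z(x'))=\sigma^2\prod_{i=1}^d e^{-\alpha_i|x_i-x_i'|},\qquad \sigma^2,\alpha_i>0 .$$
The mean is known in simple kriging and unknown in ordinary kriging. Every statement below holds for both.

A grid is a product $\xi=S_1\times\dots\times S_d$ of finite subsets of $[0,1]$, each containing $0$ and $1$. Suppose that $S_i$ has $n_i$ gaps, the largest of length $M_i$. Then $\xi$ has $|\xi|=\prod_i(n_i+1)$ points. Put
$$\nu_i=\frac{n_i}{\alpha_i},\qquad a_i=\alpha_iM_i,\qquad H=\sum_{i=1}^d a_i,\qquad G=\Big(\prod_{i=1}^d\nu_i\Big)^{1/d}.$$
Since $\nu_ia_i\ge1$, the arithmetic–geometric mean inequality gives
$$HG\ge d\Big(\prod_i\nu_ia_i\Big)^{1/d}\ge d. \tag{1}$$
We write $\ell=\log2$ throughout.

**Lemma 2.1.** *We have $SMSPE(\xi)\to0$ if and only if $H\to0$, and then $SMSPE(\xi)=\tfrac12\sigma^2H\,(1+O(H))$.*

*Proof.* See Appendix A.

## 3 Design criterion

We compare a grid with the best grid of any shape that the same budget allows:
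$$\operatorname{eff}(\xi)=\frac{\inf\{SMSPE(\xi'):\ \xi'\text{ a grid},\ |\xi'|\le|\xi|\}}{SMSPE(\xi)} .$$

**Definition 3.1.** A finite or infinite sequence of grids $\Xi=(\xi_0,\xi_1,\dots)$ is *nested* if each grid arises from the previous one by adding one point to one of the sets $S_i$. The *guaranteed efficiency* of an infinite nested sequence is
$$\mathcal E(\Xi)=\liminf_{t\to\infty}\operatorname{eff}(\xi_t).$$
We denote its supremum over all such sequences by $\mathcal E_d$.

**Lemma 3.1.** *Suppose that $H\to0$, or that $|\xi|\to\infty$ with $\operatorname{eff}(\xi)$ bounded away from zero. Then every $n_i\to\infty$, and $\operatorname{eff}(\xi)=(1+o(1))\,d/(HG)$.*

In particular, the theorem of de Bruijn and Erdős says that $\mathcal E_1=\log2$.

Given a nested sequence, let $M_i(n)$ be the largest gap of axis $i$ when that axis has $n$ gaps. Define the nonincreasing function
$$a_i(\nu)=\alpha_iM_i(\lfloor\alpha_i\nu\rfloor)\ \ge\ 1/\nu,\qquad \nu\ge\nu_i(\xi_0).$$
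This requires every axis to be refined indefinitely, which holds when $\mathcal E(\Xi)>0$. For a finite sequence, we define $a_i$ using any continuation with this property.

**Lemma 3.2 (de Bruijn and Erdős).** *For every $i$ and every $\nu\ge\nu_i(\xi_0)$,*
$$\int_\nu^{2\nu}a_i(u)\,\mathrm du\ge1. \tag{2}$$

The *path* of a nested sequence is the polygonal line through the points $(\nu_1,\dots,\nu_d)$ of its grids. Along the path, every coordinate is nondecreasing and $G$ is strictly increasing.

**Lemma 3.3.** *Let $c>0$ and $K>d/c$. There is $N_0$ with the following property. If all grids of a nested sequence have at least $N_0$ points and efficiency at least $c$, then at every point of its path*
$$\sum_ia_i(\nu_i)\le \frac KG, \tag{3}$$
*and consequently*
$$K^{-1}\le\nu_i/G\le K^{d-1},\qquad K^{1-d}\le a_i(\nu_i)\,G\le K. \tag{4}$$

*Proof of Lemmas 3.1–3.3.* See Appendix A.

To prove $\mathcal E(\Xi)\le\kappa$, it therefore suffices to show that $d/K\le\kappa$ whenever (3) holds on a tail of the path.

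**Remark 3.1.** Give $\sigma^2,\alpha_1,\dots,\alpha_d$ independent priors on bounded subsets of $(0,\infty)$, and replace $SMSPE$ by its prior mean. Taking expectations in the proof of Lemma 2.1 gives the same lemma, with each parameter replaced by its mean. The model enters only through that lemma, so all our results also hold for this pseudo-Bayesian criterion.

## 4 Optimal nested designs

### 4.1 Sequential addition of points

For $d\ge2$, put $\theta=1-1/d$, $r=2^{1/d}$ and
$$\kappa_d=\frac d\theta\,2^{\theta/2}\big(1-2^{-\theta/d}\big).$$
Thus $\kappa_2=4(2^{1/4}-1)$. Define a gap profile on $[1,2]$ by
$$g(u)=B\Big[\min\big\{1,(2^\theta/u)^{1/d}\big\}-(2^\theta-1)\Big],\qquad B=\frac{\theta}{2^\theta(2^{\theta/d}-1)} .$$
It is positive and nonincreasing, with integral one (Appendix B). For $v\in[0,1]$ and real $q>0$, let
$$Q(v)=\int_1^{1+v}g(u)\,\mathrm du,\qquad T(q)=\{Q(j/q):\ j\in\mathbb Z,\ 0\le j<q\}\cup\{1\}.$$
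The set $T(q)$ has $\lceil q\rceil$ gaps and is contained in $T(2q)$.

**Algorithm 1 (staggered doubling).** Start from any grid. Add points one at a time, skipping those already present.

1. For $i=1,\dots,d$, add $T(\alpha_ir^i)$ to axis $i$.
2. For $k=1,2,\dots$, carry out *phase $k$*. Take the axis $i\equiv k\pmod d$ and put $q=\alpha_ir^k$. Add the points of $T(2q)\setminus T(q)$ to this axis, from left to right.

An axis with nearly equal gaps is efficient, but its largest gap barely shrinks until its number of gaps has doubled. The algorithm lets one axis pass through this inefficient stretch while the others wait in efficient states.

**Theorem 4.1.** *For every $d\ge2$ and every initial grid, Algorithm 1 has guaranteed efficiency at least $\kappa_d$.*

*Proof.* See Appendix B.

With two inputs nothing does better, even over a bounded range of budgets.

**Theorem 4.2.** *Let $d=2$ and $\varepsilon>0$. There are $N_0$ and $R$ such that every nested sequence $\xi_0,\dots,\xi_t$ with $|\xi_0|\ge N_0$ and $|\xi_t|\ge R|\xi_0|$ contains a grid of efficiency less than $\kappa_2+\varepsilon$. Consequently Algorithm 1 is optimal, and*
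$$\mathcal E_2=4\,(2^{1/4}-1).$$

*Proof.* See Appendix C.

Two natural ways of keeping the design regular are incompatible with optimality.

**Theorem 4.3.** *Let $\Xi$ be an infinite nested sequence with $d=2$.*

*(a) If $n_1/n_2$ converges, then $\mathcal E(\Xi)\le\log2<\kappa_2$.*

*(b) If infinitely many of its grids have an equispaced axis, then $\mathcal E(\Xi)\le1/\sqrt2<\kappa_2$.*

*Proof.* See Appendix C.

Part (b) applies to repeated bisection of a largest gap from an equispaced start, whatever the order of the axes.

### 4.2 Sequential deletion of points

A sequence of deletions is a nested sequence read backwards, so Theorem 4.2 limits every deletion rule. That limit can be approached from any fine grid.

**Theorem 4.4.** *Let $d=2$ and $\varepsilon>0$. There are $N_0$ and $c>0$ with the following property. Any grid whose gaps are all at most $\delta$ can be thinned one line at a time, so that every resulting grid with between $N_0$ and $c\delta^{-2}$ points has efficiency at least $\kappa_2-\varepsilon$. The constant $\kappa_2$ cannot be increased.*

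*Proof.* See Appendix C.

## 5 Designs with more than two inputs

Call a nested sequence a *midpoint sequence* if each new point bisects a current gap. The initial grid and the order of the axes are arbitrary.

**Theorem 5.1.** *For every $d\ge2$, the supremum of $\mathcal E(\Xi)$ over midpoint sequences is $\kappa_d$. The supremum is unchanged if each step must bisect a largest gap of the chosen axis.*

*Proof.* See Appendix D.

For two inputs, the insertion rule of Dasgupta et al. therefore comes arbitrarily close to optimal, provided that it starts from a suitable uneven grid and the axes are staggered.

For unrestricted insertion we have the following bounds.

**Theorem 5.2.** *For every $d\ge2$,*
$$\kappa_d\le\mathcal E_d\le\min\Big\{\sqrt2\log2,\ \max_{1\le\lambda\le2}\lambda^{-1/d}\big(\lambda-1+\lambda\log(2/\lambda)\big)\Big\}.$$
*In particular, $\mathcal E_d\to\sqrt2\log2$ as $d\to\infty$.*

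*Proof.* See Appendix E.

## 6 Illustration

**Illustration 6.1.** For $d=2$, the axis with eight gaps is, to three decimals,
$$T(8)=\{0,\ .137,\ .274,\ .410,\ .545,\ .670,\ .788,\ .897,\ 1\}.$$
Its departure from equal spacing is mild. Suppose that the number of gaps on the active axis has grown by a factor $u$ during a late phase. Then (5) in Appendix B gives the following values.

| $u$ | 1 | 1.2 | $\sqrt2$ | 1.6 | 1.8 | just below 2 |
|---|---|---|---|---|---|---|
| $g(u)$ | 1.095 | 1.095 | 1.095 | 0.983 | 0.882 | 0.797 |
| efficiency bound | 0.900 | 0.822 | 0.757 | 0.757 | 0.757 | 0.757 |

Beyond $u=\sqrt2$, the largest gap shrinks just fast enough to keep the efficiency constant.

**Illustration 6.2.** The bounds of Theorem 5.2 are close. They are rounded outwards here.

| $d$ | 3 | 4 | 10 |
|---|---|---|---|
| lower bound $\kappa_d$ | 0.809 | 0.842 | 0.917 |
| upper bound | 0.819 | 0.856 | 0.936 |

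## 7 Concluding remarks

For two inputs, not knowing the final budget increases the maximum kriging variance at the worst stages by the factor $1/\kappa_2=1.3213\ldots$. The factor is $1.4426\ldots$ for one input, and tends to $1.0201\ldots$ as the number of inputs grows. Evenness is optimal for a grid of fixed shape, but an optimal nested sequence with two inputs can be equispaced only finitely often.

Our results are asymptotic in the number of points, and the benchmark is the best grid rather than the best unrestricted design. We expect that $\mathcal E_d=\kappa_d$ for every $d\ge3$. For those dimensions we have proved equality only within the class of midpoint sequences.

## Appendix A

**Proof of Lemma 2.1.** Fix a prediction point. For axis $i$, let $P_i$ be the correlation matrix of $S_i$, and $c_i$ the vector of correlations with the $i$th coordinate of that point. Put
$$f_i=c_i^TP_i^{-1}c_i,\qquad u_i=\mathbf 1^TP_i^{-1}c_i,\qquad \Omega_i=\mathbf 1^TP_i^{-1}\mathbf 1 .$$
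By the Kronecker structure, the simple kriging variance is $\sigma^2(1-\prod f_i)$. Ordinary kriging adds $\sigma^2(1-\prod u_i)^2/\prod\Omega_i$.

The one-dimensional formulas in Appendices A and B of Dasgupta et al. (2021) give
$$\min f_i=\frac2{1+e^{a_i}},\qquad \operatorname{sech}(a_i/2)\le u_i\le1,\qquad\Omega_i\ge1 .$$
Hence
$$0\le\frac{SMSPE(\xi)}{\sigma^2}-\Big(1-\prod_i\frac2{1+e^{a_i}}\Big)\le\Big(1-\prod_i\operatorname{sech}\frac{a_i}2\Big)^2 .$$
The right side is $O(H^4)$. The subtracted term is at least $\max_i\tanh(a_i/2)$ and equals $H/2+O(H^2)$. ∎

**Proof of Lemma 3.1.** Put $G_N=(N/\prod\alpha_i)^{1/d}$. By (1), every grid with at most $N$ points has $H\ge d/G_N$. The equispaced grid with $\lfloor\alpha_iG_N\rfloor$ points on axis $i$ has $H\sim d/G_N$. So the optimal $SMSPE$ for budget $N$ is asymptotic to $\sigma^2d/(2G_N)$.

By Lemma 2.1, the second hypothesis now implies the first. If $H\to0$, then every $n_i\to\infty$ and $G\sim G_{|\xi|}$. Another application of Lemma 2.1 gives the claim. ∎

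**Proof of Lemma 3.2.** Consider an axis with $n$ gaps, and let $1\le j\le n$. After $j-1$ more insertions, one of its $j$ largest gaps is still intact. So its $j$th largest gap is at most $M(n+j-1)$. Summing over $j$ gives $\sum_{k=n}^{2n-1}M(k)\ge1$.

Thus the function $y\mapsto\int_y^{2y}M(\lfloor u\rfloor)\,\mathrm du$ is at least one at integers. Between consecutive integers it is concave, since its derivative is $2M(\lfloor2y\rfloor)-M(\lfloor y\rfloor)$. It is therefore at least one everywhere. Take $y=\alpha_i\nu$. ∎

**Proof of Lemma 3.3.** Choose $K'\in(d/c,K)$. By Lemma 3.1, if $N_0$ is large, then all the grids satisfy $HG\le K'$ and $1+1/n_i\le K/K'$ for every $i$. On a segment of the path, the values $a_i(\nu_i)$ do not increase, and $G$ grows by a factor of at most $K/K'$. This proves (3).

Next, $1/\nu_i\le a_i(\nu_i)\le K/G$. Together with $\prod_i(\nu_i/G)=1$, this gives (4). ∎

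## Appendix B

**Proof of Theorem 4.1.** Since $\theta^2+\theta/d=\theta$,
$$\int_1^2g=B\,2^{\theta/d}\int_{2^\theta}^2u^{-1/d}\,\mathrm du=\frac{B\,2^\theta(2^{\theta/d}-1)}\theta=1 .$$
Also $g(1)=2B(1-1/r)>0$, and direct calculation gives
$$g(2)-\tfrac12g(1)=B\big(2^{-1/d^2}-2^{-1/d}\big)>0,\qquad g(1)\sum_{m=1}^{d-1}r^{-m}=B(2^\theta-1).$$
As $g$ is nonincreasing, the gap of $T(q)$ that starts at $Q(j/q)$ has length at most $g(1+j/q)/q$.

The initial grid adds $O(1)$ points to each axis and enlarges no gap. Apart from these points, at the start of phase $k$ the axis $i\equiv k+m\pmod d$ carries $T(\alpha_ir^{k+m})$, for $0\le m<d$. This follows by induction from $r^d=2$. So the waiting axes, with $1\le m<d$, satisfy
$$\nu_i\le r^{k+m}+O(1),\qquad a_i\le g(1)\,r^{-k-m}.$$

Consider the active axis just before the point $Q((2j+1)/(2q))$ is treated, and put $u=1+j/q\in[1,2)$. Gaps to the right of $Q(j/q)$ are at most $g(u)/q$. Gaps to its left are at most $g(1)/(2q)\le g(u)/q$. So this axis has $\nu_i\le ur^k+O(1)$ and $a_i\le g(u)r^{-k}$. Combining the axes gives
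$$H\le Br^{-k}\min\big\{1,(2^\theta/u)^{1/d}\big\},\qquad G\le(1+o(1))\,u^{1/d}\,2^{\theta/2}\,r^k. \tag{5}$$
Hence $H\to0$ and $\limsup HG\le B\,2^{\theta/2+\theta/d}=d/\kappa_d$. Apply Lemma 3.1. ∎

## Appendix C

In this appendix $d=2$, and inequalities between points are coordinatewise.

**Proof of Theorem 4.2.** Suppose that all the grids have efficiency at least $\kappa_2+\varepsilon$. Define $K$ by $2/K=\kappa_2+\varepsilon/2$, and take $N_0$ from Lemma 3.3. Let $k$ be a large integer, and put $\eta=(2\log K)/k$ and $R=2^{k+3}$. Since $n_1n_2\le|\xi|\le4n_1n_2$, the path covers all values of $G$ from its initial value $G_0$ to $2^{(k+1)/2}G_0$.

*Step 1: the path contains two points close to $s$ and $\sqrt2\,s$.* Regard $\zeta=\log(\nu_1/G)=-\log(\nu_2/G)$ as a continuous function of $G$. By (4), $|\zeta|\le\log K$. Put
$$\Delta(G)=\zeta(\sqrt2\,G)-\zeta(G),\qquad G_0\le G\le2^{(k-1)/2}G_0 .$$
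The sum $\sum_{j=0}^{k-1}\Delta(2^{j/2}G_0)$ telescopes, so its absolute value is at most $2\log K$. Either $\Delta$ has a zero, or it has constant sign and some term of this sum has absolute value at most $\eta$. In both cases the path contains points $s$ and $s'$ with
$$\sqrt2\,e^{-\eta}s\le s'\le\sqrt2\,e^{\eta}s,$$
and it continues at least until $G=2G(s)$.

*Step 2: comparison with the ray through $s$.* For $1\le\lambda\le2$, let $p(\lambda)$ be the last point of the path with $p(\lambda)\le\lambda s$. Equality holds in at least one coordinate. By monotonicity and (3),
$$a_1(\lambda s_1)+a_2(\lambda s_2)\le a_1(p_1)+a_2(p_2)\le \frac{K}{\sqrt{p_1p_2}} .$$
Integrate over $\lambda$. By (2), the integral of the left side is at least $1/s_1+1/s_2\ge2/\sqrt{s_1s_2}$. Therefore
$$\frac2K\le\int_1^2\Big(\frac{s_1s_2}{p_1(\lambda)\,p_2(\lambda)}\Big)^{1/2}\mathrm d\lambda. \tag{6}$$

*Step 3: evaluation.* We always have $p(\lambda)\ge s$, so $p_1p_2\ge\lambda s_1s_2$. For $\lambda\ge\sqrt2e^\eta$ we also have $p(\lambda)\ge s'$, so $p_1p_2\ge\sqrt2e^{-\eta}\lambda s_1s_2$. Hence
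$$\frac2K\le\int_1^{\sqrt2e^\eta}\frac{\mathrm d\lambda}{\sqrt\lambda}+2^{-1/4}e^{\eta/2}\int_{\sqrt2e^\eta}^2\frac{\mathrm d\lambda}{\sqrt\lambda}=4\cdot2^{1/4}e^{\eta/2}-2-2e^\eta .$$
The right side tends to $\kappa_2$ as $k\to\infty$. For large $k$, depending only on $\varepsilon$, this contradicts the choice of $K$.

Applying the result to the tails of an infinite sequence gives $\mathcal E_2\le\kappa_2$. Theorem 4.1 gives equality. ∎

**Proof of Theorem 4.3.** We may assume that $\mathcal E(\Xi)>0$.

(a) Let (3) hold on a tail of the path. Then (6) holds for every point $s$ of that tail. By (4), the limit of $\nu_1/\nu_2$ is positive and finite. Hence $p_i(\lambda)/(\lambda s_i)\to1$ for both $i$, uniformly in $\lambda$, as $s$ moves out along the path. So $2/K\le\int_1^2\mathrm d\lambda/\lambda=\log2$.

(b) If an axis is equispaced with $n$ gaps, then its largest gap is still $1/n$ when it has $2n-1$ gaps. At that stage (1) gives $HG\ge2\sqrt{2-1/n}$. This happens for arbitrarily large $n$, and Lemma 3.1 applies. ∎

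**Proof of Theorem 4.4.** Run Algorithm 1 from $\{0,1\}^2$. Along this sequence $HG$ is bounded, so the argument for (4) shows that $M_1/M_2$ is bounded above and below. Also, one insertion reduces $M_i$ by a factor of at most two.

Fix a small $\eta>0$. We may assume that $\delta\le\eta$, since otherwise the claim is vacuous for small $c$. Stop the algorithm at the last grid with $M_1,M_2\ge\delta/\eta$. Both largest gaps of that grid are $O(\delta/\eta)$.

Move each coordinate to a nearest coordinate of the given fine grid, and discard repetitions. This preserves nesting, does not increase $G$, and multiplies $H$ by at most $1+\eta$. By Lemma 3.1 and (5), the rounded grids with at least $N_0$ points have efficiency at least $\kappa_2-\varepsilon$, if $\eta$ is small and $N_0$ is large.

The last rounded grid has gaps $O(\delta/\eta)$, so it has at least $c\delta^{-2}$ points. Delete lines in any order until this grid is reached, and then follow the rounded sequence backwards. Sharpness follows from Theorem 4.2 on letting $\delta\to0$. ∎

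## Appendix D

**Proof of Theorem 5.1, lower bound.** Let $k_0$ be a large multiple of $d$. Start axis $i$ from $T(q_i)$, where $q_i=\alpha_ir^{k_0+i}$. In phase $k>k_0$, bisect all gaps of the axis $i\equiv k\pmod d$ from left to right.

Suppose that the next insertion lies in the initial gap starting at $Q(j/q_i)$, and put $u=1+j/q_i$. As in Appendix B, the active axis has $a_i\le g(u)r^{-k}$ and $\nu_i\le(u+2/q_i)r^k$. A waiting axis $i\equiv k+m$ has $a_i\le g(1)r^{-k-m}$ and $\nu_i\le(1+1/q_i)r^{k+m}$. So (5) holds with $1+o(1)$ replaced by $1+2/\min_iq_i$. Let $k_0\to\infty$.

To bring all gaps of an axis down to at most $h$ by midpoint insertion, one must bisect every dyadic subinterval of an initial gap that is longer than $h$. Bisecting a largest gap first does this with no other insertions. That rule therefore minimizes $M_i(n)$ for every $n$, and so does at least as well.

**Proof of Theorem 5.1, upper bound.** Let a midpoint sequence satisfy (3), after discarding finitely many grids. We shall average over scales, which reduces the problem to a periodic one for each axis.

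*Step 1: periodicity of bisection.* Let $L$ range over the initial gap lengths of axis $i$, multiplied by $\alpha_i$. Let $j(L,y)$ be the least integer $j$ with $2^{-j}L<e^{-y}$. Put
$$\phi_i(y)=\log\Big(\alpha_i^{-1}\sum_L2^{j(L,y)}\Big).$$
All gaps are dyadic subintervals of initial gaps. So $a_i(\nu)<e^{-y}$ implies $\log\nu\ge\phi_i(y)$.

The function $2^{j(L,y)}e^{-y}$ has period $\ell$. It equals $e^{-y}$ when $L<e^{-y}\le2L$, so its integral over a period is $L$. Hence
$$\phi_i(y+\ell)=\phi_i(y)+\ell,\qquad\int_0^\ell e^{\phi_i(y)-y}\,\mathrm dy=1. \tag{7}$$

*Step 2: two clocks.* Make the pair $(\nu,a)$ move continuously, by pausing at each vertex of the path while the relevant $a_i$ falls linearly to its new value. The inequality $HG\le K$ and the bounds (4) persist. Put
$$x_i=\log\nu_i,\qquad y_i=-\log a_i,\qquad\tau=\log G,\qquad\tau'=\log(K/H)\ge\tau .$$
These quantities are continuous and nondecreasing. They tend to infinity and differ from one another by bounded amounts. They satisfy
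$$\mathrm d\tau=\frac1d\sum_i\mathrm dx_i,\qquad\mathrm d\tau'=\frac1K\sum_ie^{\tau'-y_i}\,\mathrm dy_i. \tag{8}$$

Let $X_i(x)$ be the value of $\tau$ when $x_i$ first equals $x$. Let $Y_i(y)$ be the value of $\tau'$ when $y_i$ last equals $y$. By (8) and Step 1, for $x<x'$ and $y<y'$,
$$X_i(x')-X_i(x)\ge\frac{x'-x}d,\qquad Y_i(y')-Y_i(y)\ge\frac1K\int_y^{y'}e^{Y_i(v)-v}\,\mathrm dv,\qquad X_i(\phi_i(y))\le Y_i(y). \tag{9}$$

Since $\sum_i(x_i-\tau)=0$, we have $\sum_i(\tau-x_i)\,\mathrm dx_i=-\frac12\,\mathrm d\sum_i(x_i-\tau)^2$. Integrate this identity and the second identity in (8). With any fixed large lower limit, we obtain
$$\sum_i\int^{U}(X_i(x)-x)\,\mathrm dx=O(1),\qquad\frac1K\sum_i\int^{U}e^{Y_i(y)-y}\,\mathrm dy=U+O(1) \tag{10}$$
as $U\to\infty$.

*Step 3: averaging.* Form the averages $n^{-1}\sum_{k=n+1}^{2n}(X_i(x+k\ell)-k\ell)$, and likewise for $Y_i$. They are monotone and stay within a bounded distance of the identity. By Helly's theorem, along a common subsequence they converge pointwise on $\mathbb R$ to functions $\bar X_i$ and $\bar Y_i$. The differences $\bar X_i(x)-x$ and $\bar Y_i(y)-y$ have period $\ell$.

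The limits satisfy (9). For the second inequality use Jensen's inequality and bounded convergence, and for the third use (7). Put
$$m_i=\frac1\ell\int_0^\ell(\bar X_i(x)-x)\,\mathrm dx,\qquad b_i=\frac1K\int_0^\ell e^{\bar Y_i(y)-y}\,\mathrm dy .$$
By (10) and Jensen's inequality,
$$\sum_im_i=0,\qquad\sum_ib_i\le\ell. \tag{11}$$

*Step 4: one axis.* Drop the index $i$, and let $\chi(t)=\sup\{x:\bar X(x)\le t\}$. By (9), $\chi$ is nondecreasing and $d$-Lipschitz. Thus $z(t)=\chi(t)-t$ has period $\ell$ and slopes in $[-1,d-1]$. Its mean is $-m$, by the formula for the integral of an inverse function.

Let $\mu$ be the image under $\bar Y$ of the measure $K^{-1}e^{\bar Y(y)-y}\,\mathrm dy$ on $[0,\ell]$. It has mass $b$ and is supported on an interval of length $\ell$. By the second inequality in (9), it is dominated by Lebesgue measure.

The third inequality in (9) gives $\phi\le\chi\circ\bar Y$. So (7) yields
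$$1\le K\int e^z\,\mathrm d\mu\le K\int_0^be^{z^*(t)}\,\mathrm dt,$$
where $z^*$ is the decreasing rearrangement of one period of $z$.

In each period, $z$ crosses any band of height $h$ within its range both upwards and downwards. This takes time at least $h/(d-1)+h=h/\theta$. Hence $z^*(t)+\theta t$ is nondecreasing.

Put $w(t)=-m+\theta\ell/2-\theta t$. Then $z^*-w$ is nondecreasing with mean zero, so $\int_0^t(z^*-w)\le0$ for all $t\in[0,\ell]$. As $e^{z^*}$ is positive and nonincreasing, convexity and integration by parts give
$$\int_0^b(e^{z^*}-e^w)\le\int_0^be^{z^*}(z^*-w)\le0 .$$
We conclude that, for each axis,
$$1\le K\,e^{-m_i}\,2^{\theta/2}\,\frac{1-e^{-\theta b_i}}\theta .$$

The function $\log(1-e^{-\theta b})$ is increasing and concave in $b$. Taking the geometric mean over $i$ and using (11) gives
$$1\le K\,2^{\theta/2}\,\frac{1-2^{-\theta/d}}{\theta}=\frac{K\kappa_d}{d}. \qquad ∎$$

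## Appendix E

**Proof of Theorem 5.2.** The lower bound is Theorem 4.1, and $\kappa_d\to\sqrt2\,\ell$ directly from its formula. For the upper bounds, suppose that (3) holds on a tail of the path.

*The first upper bound.* Define
$$\psi_i(t)=\min_\nu\{a_i(\nu)e^t+\log\nu-t\},\qquad\Psi_i(t)=\int_t^{t+\ell}\psi_i .$$
Since $a_i(\nu)\ge1/\nu$, we have $\psi_i\ge1$. For large $t$, the point of the path with $G=Ke^t/d$ shows that
$$\sum_i\psi_i(t)\le d\,\big(1+\log(K/d)\big).$$
In particular, each $\Psi_i$ is bounded for large $t$. To obtain $d/K\le\sqrt2\,\ell$, it suffices to prove for each axis that
$$\Lambda:=\liminf_{t\to\infty}\Psi_i(t)\ge\ell\,(1-\log\ell-\ell/2). \tag{12}$$

Drop the index $i$, and let $\nu(t)$ be the largest minimizer in the definition of $\psi(t)$. It is a nondecreasing, right-continuous step function with locally finitely many jumps. Put
$$p(t)=a(\nu(t))\,e^t,\qquad z(t)=\log\nu(t)-t .$$
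Then $\psi=p+z$, and the right derivative of $\psi$ is $p-1$.

We select an interval on which $p$ and $z$ compare well with periodic functions, using the standard approximate minimum argument of Omori and Yau. Given $\varepsilon>0$, choose a large $t_0$ with $\Psi(t_0)<\Lambda+\varepsilon/2$ and $\Psi>\Lambda-\varepsilon/2$ on $[t_0-1,t_0+1]$. On that interval, $\Psi(t)+\varepsilon(t-t_0)^2$ has an interior minimizer, which we now call $t$.

At this point $\Psi(t)<\Lambda+\varepsilon$. The first and second order conditions give
$$\psi(t+\ell)-\psi(t)\le2\varepsilon,\qquad p(t+\ell)-p(t)\ge-2\varepsilon. \tag{13}$$
Hence $z(t+\ell)\le z(t)+4\varepsilon$.

Let $m=z(t^*)$ be the maximum of $z$ on $[t,t+\ell]$. The function $z$ falls at rate one between upward jumps. Therefore
$$z(v)\ge m-(v-t^*)\ \text{ on }[t^*,t+\ell],\qquad z(v)\ge m-(v+\ell-t^*)-4\varepsilon\ \text{ on }[t,t^*).$$
It follows that
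$$\int_t^{t+\ell}z\ge\ell m-\ell^2/2-4\varepsilon. \tag{14}$$

Let $s_0<\dots<s_J$ be the values of $\nu(\cdot)$ on $[t,t+\ell]$. Let $t_1<\dots<t_J$ be its jump times in $(t,t+\ell]$, and put $A_j=a(s_j)$. Whether $s_J$ is below or above $2s_0$, monotonicity of $a$ and (2) give
$$1\le\sum_{j=1}^JA_{j-1}(s_j-s_{j-1})+A_J(2s_0-s_J)=\sum_{j=1}^Js_j(A_{j-1}-A_j)+s_0(2A_J-A_0).$$
Here $s_j\le e^{m+t_j}$, and the last term equals $e^{z(t)}(p(t+\ell)-p(t))$. So (13) gives
$$e^{-m}\le\sum_{j=1}^Je^{t_j}(A_{j-1}-A_j)+p(t+\ell)-p(t)+2\varepsilon=\int_t^{t+\ell}p+2\varepsilon .$$
The equality holds because $p'=p$ between jumps, and the sum is the total downward jump of $p$.

Adding (14) and minimizing over $m$, we obtain
$$\Lambda+\varepsilon>\Psi(t)\ge e^{-m}+\ell m-\ell^2/2-6\varepsilon\ge\ell\,(1-\log\ell-\ell/2)-6\varepsilon .$$
This proves (12).

*The second upper bound.* Put
$$w=\min_i\,\liminf_{\nu\to\infty}\nu a_i(\nu)\ge1,\qquad \lambda=\Big(\frac K{dw}\Big)^d .$$
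By (3) and the arithmetic–geometric mean inequality, $\prod_i\nu_ia_i(\nu_i)\le(K/d)^d$ along the path. Hence $\limsup_\nu\nu a_i(\nu)\le\lambda w$ for every $i$, and $\lambda\ge1$.

On an axis attaining $w$, let $\nu\to\infty$ with $\nu a_i(\nu)\to w$. Then $\nu a_i(u\nu)\le w\min\{1,\lambda/u\}+o(1)$, uniformly for $u\in[1,2]$. Substituting in (2) gives
$$\frac dK\le\lambda^{-1/d}\int_1^2\min\{1,\lambda/u\}\,\mathrm du .$$
The right side decreases for $\lambda\ge2$. For $1\le\lambda\le2$ it is the expression in the theorem. ∎
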